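# The Capacity of LUNA: Retrieval with Learned Channels, Uniformly in the Head Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention compresses its context into a state of fixed size, which limits how many keys it can tell apart. LUNA learns this compression by passing $m$ projections of each key through a shared bank of $L$ scalar functions. We determine how many keys such a head can retrieve when the keys lie in the unit ball of $\mathbb R^d$ and may be perturbed by $\delta$. For the default design, with nonnegative channels and no envelope, the answer is
$$\min\{mL,\ m/\delta,\ \delta^{-(d+1)/2}\},$$
up to a factor $\delta^{o(1)}$ in each dimension. Softmax attention retrieves about $\delta^{-(d-1)/2}$ keys, so learning the channels is worth two head dimensions. Our upper bound loses only $C^d\log(1/\delta)$ with an absolute constant $C$. It therefore also covers high dimension at fixed noise, where LUNA of unlimited width stores $\frac12\log(1/\delta)+O(1)$ nats per dimension. Restoring the envelope doubles this rate. The upper bound comes from a positive-definite kernel on point–hyperplane pairs, and the matching heads come from number fields.

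## 1 Introduction

Attention lets a query select one token out of many. Linear attention makes this selection through a finite feature map, and the choice of map determines which selections are possible. LUNA, introduced by Shahbazi et al. [1], learns both a set of projections and the scalar channel functions applied to them. Its ablations vary the number of projections, the number of channels, and the presence of a multiplicative envelope. We ask what each of these resources contributes: *how many keys can one LUNA head retrieve, and when does adding features stop helping?*

With exact arithmetic, one generic projection separates any finite set of keys, and only the feature count matters. The question becomes geometric once keys have finite precision. Without the envelope, every feature is constant on parallel hyperplanes. A nonnegative feature can suppress everything outside a thin slab, but it cannot cancel a competing key inside the slab. Softmax has a stronger restriction, because it can only suppress keys on one side.

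We turn this observation into a capacity law. Heads typically have dozens of dimensions, so an exponent with an unspecified dimension-dependent constant would say little about them. The main technical work is to make the upper bound uniform in $d$.

**Contributions.**

- We determine the capacity jointly in $m$, $L$, $\delta$ and $d$. Channels saturate at $L\approx1/\delta$. With that many channels, projections saturate at $m\approx\delta^{-(d-1)/2}$.
- We prove a packing bound for point–hyperplane pairs with absolute constants. At fixed precision it gives the exponential growth rate of the capacity in $d$, up to an additive constant.
- We attain the law with a single shared bank of ReLU channel functions. These heads place all their attention on the correct key.
- We show that monotone channels have the capacity of softmax, whereas the envelope reaches the volume bound $\delta^{-d}$.

## 2 Related Work

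### 2.1 Recall in Softmax and Linear Attention

Schlag et al. [2] identify the feature dimension as a limit on recall in linear attention. This is the term $mL$ in our law. Hu et al. [3] relate the memory capacity of softmax-type models to spherical codes. Ghriss and Chakraborty [4] treat recall with nonnegative kernels as a packing problem in symmetric cones. These works do not analyze arbitrary learned functions of scalar projections.

### 2.2 From Retrieval to Incidence Geometry

The planar *minimal distance problem* asks how many points can each lie on a line that stays $\delta$ away from all the other points. Cohen, Pohoata and Zakharov [5] prove the upper bound $\delta^{-3/2-\varepsilon}$ by a multiscale argument. Pohoata [6] matches the exponent using trace-zero algebraic integers, building on the parabola construction of Hunter et al. [7], and raises the question of higher dimensions. Over finite fields, the threshold $q^{(d+1)/2}$ for hyperplanes follows from Vinh's incidence bound [8].

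### 2.3 Positioning This Work

Our key configuration is Pohoata's, with a sum of squares in place of a square. What we add to it is a realization by shared channels for every budget $(m,L)$.

Our upper bound does not use the multiscale method of [5]. It follows Delsarte's principle of bounding a packing with a positive-definite kernel [9]. The kernel was suggested by the positivity of symmetrized products of powers of position and momentum, due to Lieb [10] and Chen and Siedentop [11]. We construct a regularized kernel that works in all dimensions with uniform constants, and prove every property of it that we use.

## 3 Retrieval with Learned Kernels

Throughout, $d\ge2$ and $0<\delta\le1/4$. The letters $c,C$ denote positive **absolute** constants that may change from line to line.

### 3.1 Preliminaries: Attention as an Associative Memory

A LUNA head has feature map and kernel
$$\phi(y)=\frac{h(y)}{\sqrt m}\big[\psi_\ell(w_i\cdot y+b_i)\big]_{i\le m,\ \ell\le L},\qquad k(q,y)=\phi(q)\cdot\phi(y).$$
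The default design in [1] sets $h\equiv1$, and its code ends each channel with a ReLU. We therefore take $h\equiv1$ and allow arbitrary continuous channels $\psi_\ell\ge0$. Section 4 treats other designs.

**Definition 1.** A kernel $k\ge0$ *stores $N$ keys at precision $\delta$* if there are keys $p_1,\dots,p_N$ in the unit ball and queries $q_1,\dots,q_N\in\mathbb R^d$ such that, for every $i$,
$$k(q_i,y_i)>\sum_{j\ne i}k(q_i,y_j)\qquad\text{whenever }|y_j-p_j|\le\delta\text{ for all }j.\tag{1}$$
Let $\mathrm{Cap}(m,L,d,\delta)$ be the largest $N$ stored by a LUNA head.

Condition (1) says that the correct key receives more than half of the attention. Keys and queries are chosen freely, so upper bounds apply whatever network produces them.

### 3.2 Our Result: A Law with Three Regimes

**Theorem 1.** *Let $\Phi=\min\{mL,\ m/\delta,\ \delta^{-(d+1)/2}\}$. For all $m,L,d,\delta$,*
$$\Phi\,\exp\!\Big(-Cd-C\sqrt{d\log d\,\log(1/\delta)}\Big)\ \le\ \mathrm{Cap}(m,L,d,\delta)\ \le\ C^d\log(1/\delta)\,\Phi .$$

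For fixed $d$, this gives $\mathrm{Cap}=\Phi\,\delta^{o(1)}$ as $\delta\to0$, uniformly in $m$ and $L$. For fixed $\delta$ and all sufficiently large $d$, it gives
$$\Big|\frac1d\log\sup_{m,L}\mathrm{Cap}(m,L,d,\delta)-\frac12\log\frac1\delta\Big|\le C .$$

The theorem combines a geometric obstruction with a construction. Appendix A shows that every retrievable key lies in a slab containing few other keys. This reduces the upper bound to the following statement.

**Proposition 1 (Uniform packing bound).** *Let $p_1,\dots,p_N$ lie in the unit ball of $\mathbb R^d$. Suppose unit vectors $v_1,\dots,v_N$ satisfy $|v_j\cdot(p_i-p_j)|\ge\delta$ for all $i\ne j$. Then*
$$N\le C^d\,\delta^{-(d+1)/2}\log(1/\delta).$$

*Sketch of the proof.* We construct a nonnegative kernel $K$ on point–hyperplane pairs whose quadratic form is nonnegative at every vertical frequency. Most of the mass of $K$ lies where the point of one pair is close to the hyperplane of the other. We subtract half of a vertically blurred copy of $K$ with heavier tails. The difference retains half of the quadratic form and is nonpositive on separated pairs. Its $N$ diagonal terms must therefore dominate a main term proportional to $N^2$. Appendix B gives the full proof.

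**Proposition 2 (Exact retrieval with shared channels).** *The lower bound in Theorem 1 is attained by a head whose channels are one-hidden-layer ReLU networks. Every query within $\delta$ of $p_i$ places all its attention on the $i$-th perturbed key.*

*Sketch of the proof.* Place the keys at points $(x,|x|^2+a)$ on a stack of paraboloids. For each $z$, the quantity $a+|x-z|^2$ is an affine function of the key. Projections select $z$ and channels select $a$. If the levels $a$ are algebraic integers of trace zero, then no nonzero sum of squares is a difference of two levels. Hence each feature responds to one key only. Appendix C gives the full proof.

## 4 Ablations: Kernel Variants

We next remove the width constraint and change one part of the design at a time.

**Proposition 3.** *Up to factors $C^{\pm d}$, softmax attention and LUNA with monotone channels both have capacity $\delta^{-(d-1)/2}$. LUNA with a learned envelope $h\ge0$ has capacity $\delta^{-d}$.*

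The proof is in Appendix D. Together with Theorem 1, it gives the following comparison.

| Variant | Region a feature can isolate | Exponent of $1/\delta$ |
|---|---|---|
| Softmax, any temperature | half-space | $(d-1)/2$ |
| Monotone channels | half-space | $(d-1)/2$ |
| Learned channels (default) | slab | $(d+1)/2$ |
| Learned channels and envelope | ball | $d$ |

Thus the entire gain in the exponent from learning the channels comes from non-monotonicity. The envelope, which performed poorly in the experiments of [1], nearly doubles the exponent in high dimension.

## 5 Conclusion

The retrieval capacity of a LUNA head is limited by its number of features, by the resolution of each projection, and by a packing constraint that no width overcomes. In its exponent, the last constraint makes a LUNA head of dimension $d$ equivalent to a softmax head of dimension $d+2$.

These results concern what one head can represent under worst-case key noise. They do not address training, signed channels, or normalization applied after the noise. The constants are not optimized, and the lower-order gap in Theorem 1 remains open.

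---

# Supplementary Material

Auxiliary notation is local to each appendix. We write $B(p,\delta)$ for a closed ball.

## A Proof of Theorem 1

**Lemma 1.** *Suppose (1) holds and each $k(q_i,\cdot)$ is a finite sum of terms $f(v\cdot y)$, with $f\ge0$ continuous and $|v|=1$. Then there are a set $I$ of at least $N/2^{d+1}$ indices and directions $v_i$ occurring in these sums such that*
$$|v_i\cdot(p_i-p_j)|>\delta/2\qquad(i,j\in I,\ i\ne j).$$
*If every $f$ is nondecreasing, this holds without the absolute value.*

*Proof.* Fix $i$. Average (1) with $y_i$ uniform on $B(p_i,\delta/2)$ and the other $y_j$ uniform on $B(p_j,\delta)$. Some term $f(v_i\cdot y)$ then satisfies
$$\mathbb Ef(v_i\cdot y_i)>\sum_{j\ne i}\mathbb Ef(v_i\cdot y_j).$$
Say that $j\ne i$ *competes* with $i$ if $|v_i\cdot(p_i-p_j)|\le\delta/2$. In that case $B(p_j,\delta)$ contains a ball of radius $\delta/2$ whose center has the same $v_i$-coordinate as $p_i$. Hence
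$$\mathbb Ef(v_i\cdot y_j)\ge2^{-d}\,\mathbb Ef(v_i\cdot y_i).$$
For nondecreasing $f$, this inequality holds whenever $v_i\cdot(p_i-p_j)\le\delta/2$, and we define competition by that condition instead.

Each index therefore has fewer than $2^d$ competitors. The undirected competition graph has average degree at most $2^{d+1}-2$, and Turán's theorem gives the independent set $I$. ∎

*Proof of Theorem 1.* By (1), the matrix $[k(q_i,p_j)]$ is strictly diagonally dominant, hence invertible. Its rank is at most $mL$, so $N\le mL$.

Now apply Lemma 1, assigning an arbitrary direction to any zero projection. At most $1+4/\delta$ indices of $I$ share a direction, so $N\le C^dm/\delta$. Proposition 1, applied to $I$ with $\delta/2$, gives the third upper bound. The lower bound is Proposition 2. ∎

## B Proof of Proposition 1

### B.1 The Kernel

Put $n=d-1$. A *flag* $F=(x,\xi,t)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ represents the point $(x,t)$ together with the hyperplane of slope $\xi$ through it. For flags $F,F'$, write
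$$X=x-x',\quad \Xi=\xi-\xi',\quad D=t-t'-\xi'\cdot X,\quad u=X\cdot\Xi,\quad z=|X||\Xi| .$$
Thus $D$ is the height of the first point above the second hyperplane. We ignore the null set $z=0$.

Let $\alpha=\min(1,n/4)$ and $\gamma=n/4-\alpha$. Define a measure $\rho$ as follows.

- If $n\le4$, so that $\gamma=0$, let $\rho$ be the unit mass at $0$.
- If $n\ge5$, so that $\alpha=1$ and $\gamma\ge1/4$, let $\rho(db')=b'^{\,\gamma-1}db'$.

On $\{r>0,\ b>0,\ 0\le b'\le b\}$ define
$$d\mathfrak m=r^{\alpha-1}e^{-2nr}\,b^{\gamma-1}(b^\alpha+b'^{\,\alpha})\,dr\,db\,\rho(db'),$$
$$T=b+b'+2r,\qquad S=T+bb',\qquad \mu=\frac{u(b'+r)}T,\qquad \sigma^2=n+\frac{(b+r)(b'+r)}T,$$
$$W=T^{-1/2}S^{-(n-1)/2}\exp\Big(-\frac{u^2}{4T}-\frac{z^2-u^2}{4S}\Big),\qquad G=\int W\,d\mathfrak m .$$
For fixed $(X,\Xi)$, let $\mathbb E$ denote expectation under $W\,d\mathfrak m/G$. Our kernel is
$$K(F,F')=G\,\kappa(D),\qquad \kappa(D)=\mathbb E\,\frac{e^{-(D-\mu)^2/4\sigma^2}}{\sqrt{4\pi\sigma^2}} .$$
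Here $\kappa\le1$ is a probability density depending on $(X,\Xi)$. The blurred kernel is
$$K_\nu(F,F')=G\,(\kappa*\nu)(D),\qquad \nu(D)=\frac1{32\sqrt n}\Big(1+\frac{|D|}{\sqrt n}\Big)^{-17/16},$$
where $\nu$ is an even probability density.

### B.2 Size and Tails

Define
$$\Lambda(\eta)=\int_\eta^\infty\min(1,s^{-n/4})\,\frac{ds}s .$$
This equals $\frac4n\eta^{-n/4}$ for $\eta\ge1$ and $\frac4n+\log(1/\eta)$ for $\eta\le1$. It never exceeds $\frac4n\eta^{-n/4}$.

**Lemma 2.** *With $\eta=z^2/n$,*
$$c^n\Lambda(\eta)\le G\le\int e^{nr+u^2/8T}\,W\,d\mathfrak m\le C^n\Lambda(\eta).$$
*In particular, $K$ and $K_\nu$ are locally integrable.*

*Proof.* For the lower bound, restrict to $b\ge\eta$ and $r,b'\le\min(1,b)$. There $b\le T\le S\le5b$, so $e^{-2nr}W\ge c^nb^{-n/2}$. Integrating in $r$ and $b'$ gives
$$G\ge c^n\int_\eta^\infty b^{-n/4-1}\min(1,b)^{\alpha+\gamma}\,db=c^n\Lambda(\eta).$$

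For the upper bound, the inequalities $T\le S\le T(1+b')$ give
$$e^{u^2/8T}W\le(1+b')^{1/2}S^{-n/2}e^{-z^2/8S}\le(1+b')^{1/2}\,\frac n2\int_S^\infty s^{-n/2}e^{-z^2/8s}\,\frac{ds}s .$$
On $\{S\le s\}$ we have $r,b'\le s$ and $b\le s/(1+b')$. Integrating first in $b$,
$$\int_{S\le s}e^{nr}(1+b')^{1/2}d\mathfrak m\le Cs^{n/4}\int_0^sr^{\alpha-1}e^{-nr}dr\int_{[0,s]}(1+b')^{1/2-n/4}\rho(db').$$
The right side is at most $Cs^{n/4}\min(1,s)^{n/4}$. For $n\ge5$ this uses $\gamma-1+\frac12-\frac n4=-\frac32$. The integral in the lemma is therefore at most
$$Cn\int_0^\infty\min(1,s^{-n/4})\,e^{-n\eta/8s}\,\frac{ds}s .$$
In this last integral, the range $s\ge\eta$ contributes at most $\Lambda(\eta)$. For $s<\eta$, use
$$e^{-n\eta/8s}\le(4s/\eta)^{n/2},\qquad \min(1,s^{-n/4})\le(\eta/s)^{n/4}\min(1,\eta^{-n/4}).$$
That range contributes at most $2^n\Lambda(\eta)$. ∎

Losses of $C^n$ are harmless in Lemma 2. The next lemma needs absolute constants, because its threshold will be raised to the power $n/2+1$.

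**Lemma 3.** *There is an absolute $C_0\ge1$ such that, for all $(X,\Xi)$, at least half of the mass of $\kappa$ lies in $|D|\le C_0\sqrt n$, and*
$$K\le\tfrac12K_\nu\qquad\text{whenever }|D|\ge C_0\sqrt n .$$

*Proof.* **Step 1: moments of $r$ and $u^2/T$.** Lemma 2 gives $\mathbb Ee^{nr+u^2/8T}\le C^n$. By Jensen's inequality,
$$\mathbb E\exp\Big(r+\frac{u^2}{8nT}\Big)\le C.\tag{2}$$

**Step 2: a moment of $b'$.** Set
$$y=1+b',\qquad \tau=b+b',\qquad \zeta=\frac{u^2\tau}{20T^2},\qquad g(y)=(1+y/n)^{1/8},$$
and $J=\min(1,y/n)\,\zeta\,\mathbf 1_{y\ge4}$. We claim that
$$\mathbb E\big[g\,(1+J)\,\big|\,r\big]\le C.\tag{3}$$
For $n\le4$ we have $y=1$, and (3) is immediate.

For $n\ge5$, condition also on $U=(1+b)(1+b')$, and write $\mathbb E'$ for this conditional expectation. Now $S=U-1+2r$ is fixed, and $db\,db'=dU\,dy/y$. With respect to $dy/y$, the conditional density of $y\in(1,\sqrt U]$ is proportional to
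$$\varpi(y)=(bb')^{\gamma-1}\,\tau\,T^{-1/2}e^{-u^2/4T},$$
where $\tau=U/y+y-2$, $T=\tau+2r$ and $bb'=(U/y-1)(y-1)$.

For $4\le y\le\sqrt U$, replace $y$ by $y/2$. This has three effects.

- Since $U/y\ge y$, the quantity $\tau$ grows by a factor of at least $5/4$. Hence $\tau T^{-1/2}=\tau^{1/2}(\tau/T)^{1/2}$ grows by a factor of at least $\sqrt{5/4}$.
- The quantity $1/T$ falls by at least $\tau/(5T^2)$. Hence the exponential grows by a factor of at least $e^\zeta$.
- The product $bb'$ is multiplied by a factor between $\frac{y-2}{y-1}\ge e^{-2/y}$ and $1$. Hence $(bb')^{\gamma-1}$ is multiplied by at least $e^{-n/y}$.

Thus $\varpi(y/2)\ge\sqrt{5/4}\,e^{\zeta-n/y}\varpi(y)$. The measure $dy/y$ is invariant under halving, and $g(y)\le2^{1/8}g(y/2)$. It follows that
$$\mathbb E'\big[g\,e^{\zeta-n/y}\mathbf 1_{y\ge4}\big]\le2^{1/8}\sqrt{4/5}\;\mathbb E'g\le0.98\,\mathbb E'g.\tag{4}$$
For $y\ge100n$ the exponential in (4) is at least $0.99$. For $y<100n$ we have $g\le2$. Hence $\mathbb E'g\le2+\frac{98}{99}\mathbb E'g$. This expectation is finite because $y\le\sqrt U$, so $\mathbb E'g\le198$.

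Finally, $\zeta\le n/y+e^{\zeta-n/y}$ gives $J\le1+e^{\zeta-n/y}\mathbf 1_{y\ge4}$. A second use of (4) proves (3).

**Step 3: the tail of $\kappa$.** We have $n+b'/2\le\sigma^2\le n+r+b'$. If $y<4$, then $\mu^2\le(r+3)u^2/T$. In all cases, $\mu^2\le2ru^2/T+40b'\zeta$. Consequently,
$$\frac{\mu^2}{\sigma^2}\le2(r+3)\frac{u^2}{nT}+80J,\qquad\Big(\frac{\sigma^2}n\Big)^{1/16}\le(1+r)\,g^{1/2}.$$
Apply (2) and (3), using Cauchy–Schwarz on the term containing $u^2/(nT)$. This gives
$$\mathbb E\big[\sigma^{1/8}(1+\mu^2/\sigma^2)\big]\le Cn^{1/16}.$$
Each Gaussian density in $\kappa$, multiplied by $|D|^{9/8}$, is at most $C\sigma^{1/8}(1+\mu^2/\sigma^2)$. So $\kappa(D)\le Cn^{1/16}|D|^{-9/8}$.

In the variable $s=D/\sqrt n$, the density of $\kappa$ is therefore at most $C|s|^{-9/8}$. Half of its mass lies in $|s|\le C_1$ for an absolute $C_1\ge1$. In the same variable, the density of $\kappa*\nu$ is then at least $c|s|^{-17/16}$ for $|s|\ge C_1$. Since $17/16<9/8$, a sufficiently large $C_0$ works. ∎

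### B.3 Positivity

For real, bounded, compactly supported $f$, let
$$Q(f)=\iint f(F)f(F')K(F,F')\,dF\,dF',$$
and define $Q_\nu$ in the same way from $K_\nu$.

**Lemma 4.** *$Q(f)\ge0$ and $Q_\nu(f)\le Q(f)$.*

*Proof.* By mollification and local integrability, we may assume that $f$ is smooth.

**Step 1: a Fourier representation.** For $Y\in\mathbb R^n$ and $\lambda\ne0$, set $Y'=Y+\lambda X$, $A=|Y|^2$ and $A'=|Y'|^2$. Let $Y_\perp$ be the common component of $Y$ and $Y'$ orthogonal to $X$. Define
$$H_\lambda(Y,Y')=\frac{e^{-n\lambda^2}}{|X|^n}\int\exp\Big(-\frac{(b+r)A+(b'+r)A'+bb'|Y_\perp|^2}{|X|^2}\Big)\,d\mathfrak m,$$
where $X=(Y'-Y)/\lambda$. With $V=Y/|X|$, the total exponent is
$$-T\Big(V_\parallel+\frac{\lambda(b'+r)}T\Big)^2-S|V_\perp|^2-\sigma^2\lambda^2 .$$
Integrating this Gaussian against $e^{i(\Xi\cdot Y+\lambda D)}\,dV\,d\lambda$ gives
$$2\pi^{1+n/2}\,W\,\frac{e^{-(D-\mu)^2/4\sigma^2}}{\sqrt{4\pi\sigma^2}}.\tag{5}$$
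The $\mathfrak m$-integral of (5) is $2\pi^{1+n/2}K(F,F')$.

**Step 2: the symmetrization of $H_\lambda$ is positive definite.** Let $P_\lambda(Y,Y')=H_\lambda(Y,Y')+H_\lambda(Y',Y)$. The integral in $r$ equals
$$\Gamma(\alpha)\,|X|^{2\alpha}\,(2n|X|^2+A+A')^{-\alpha}.$$
Let $\theta$ be the angle between $Y$ and $Y'$, so that $\lambda^2|X|^2|Y_\perp|^2=AA'\sin^2\theta$. For $n\ge5$, symmetrization extends the $(b,b')$ integral to the whole quadrant. Rescaling $b$ and $b'$ evaluates it as
$$|X|^{4\gamma+2\alpha}(AA')^{-\gamma}(A^{-\alpha}+A'^{-\alpha})\,\Omega(\lambda^{-2}\sin^2\theta),$$
where
$$\Omega(s)=\int_0^\infty\!\!\int_0^\infty b^\alpha(bb')^{\gamma-1}e^{-b-b'-sbb'}\,db\,db' .$$
For $n\le4$ the same formula holds with $\Omega\equiv\Gamma(\alpha)$. Since $4\alpha+4\gamma=n$, the powers of $|X|$ cancel. With $\beta=2n/\lambda^2$, we obtain
$$P_\lambda=\frac{\Gamma(\alpha)e^{-n\lambda^2}}{(AA')^{n/4}}\cdot\frac{A^\alpha+A'^\alpha}{(A+A')^\alpha}\cdot\Big(1+\beta-\beta\,\frac{2Y\cdot Y'}{A+A'}\Big)^{-\alpha}\cdot\Omega\Big(\frac{\sin^2\theta}{\lambda^2}\Big).$$

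Recall that $(A+A')^{-s}$ is positive definite for $s>0$, being a positive mixture of the kernels $e^{-tA}e^{-tA'}$. Each of the four factors is a continuous positive-definite kernel on $\mathbb R^n\setminus\{0\}$:

1. The first has rank one.
2. The second equals $1$ if $\alpha=1$. If $\alpha<1$, it equals $1$ plus $(A+A')^{-\alpha}$ times the positive-definite kernel
$$A^\alpha+A'^\alpha-(A+A')^\alpha=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-tA})(1-e^{-tA'})\,\frac{dt}{t^{1+\alpha}}.$$
3. The third is a convergent power series with positive coefficients in the positive-definite kernel $2Y\cdot Y'/(A+A')$.
4. The fourth is a positive mixture of the kernels $e^{-s}e^{s\cos^2\theta}$ with $s\ge0$.

By the Schur product theorem, $P_\lambda$ is positive definite. Moreover, $0\le H_\lambda\le P_\lambda\le C_n(AA')^{-n/4}$ for a constant $C_n$ depending only on $n$.

**Step 3: the quadratic forms.** The phase splits as
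$$\Xi\cdot Y+\lambda D=(\xi\cdot Y+\lambda t)-(\xi'\cdot Y'+\lambda t').$$
Substitute $Y=Z-\lambda x$, so that $Y'=Z-\lambda x'$, and put
$$f_{Z,\lambda}(x)=\iint f(x,\xi,t)\,e^{i(\xi\cdot(Z-\lambda x)+\lambda t)}\,d\xi\,dt .$$
Insert (5) into $Q(f)$ and integrate first in $\xi,t,\xi',t'$. The remaining integral converges absolutely. Indeed, the transform of $f$ is compactly supported in $x$ and decays rapidly in $(Y,\lambda)$. Also, the integral of $|Y|^{-n/2}|Y+\lambda X|^{-n/2}$ over any unit ball is $O_n\big(1+\log_+\frac1{|\lambda||X|}\big)$.

Taking real parts replaces $H_\lambda$ by $P_\lambda/2$. We get $Q(f)=\int q(\lambda)\,d\lambda$, where
$$q(\lambda)=\frac1{4\pi^{1+n/2}}\iiint P_\lambda(Z-\lambda x,Z-\lambda x')\,f_{Z,\lambda}(x)\overline{f_{Z,\lambda}(x')}\,dx\,dx'\,dZ\ \ge0 .$$
The same computation gives $Q_\nu(f)=\int\hat\nu(\lambda)q(\lambda)\,d\lambda$, where $\hat\nu$ is the characteristic function of $\nu$. It is real and at most $1$. ∎

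### B.4 Completing the Proof

Cover the unit sphere by $C^d$ caps of angular radius $\pi/4$. After losing a factor $C^d$ and rotating, we may assume that each $v_j$ is proportional to $(-\xi_j,1)$ with $|\xi_j|\le1$. Write $p_j=(x_j,t_j)$. The resulting flags satisfy $|D|\ge\delta$ for every ordered pair of distinct indices.

Put $R^2=(C_0+8)\sqrt n/\delta$ and rescale the flags by $(x,\xi,t)\mapsto(Rx,R\xi,R^2t)$. In the new coordinates, let $f_i$ be the uniform probability density on
$$|x-x_i|\le1/R,\qquad|\xi-\xi_i|\le1/R,\qquad|t-t_i|\le1,$$
and let $f=\sum_if_i$. These perturbations change $D$ by at most $8$. Hence $|D|\ge C_0\sqrt n$ between the supports of $f_i$ and $f_j$ for $i\ne j$.

We use one elementary estimate. If $x,x'$ are independent and uniform in a ball of radius $\varrho$, the mean of $|X|^{-n/2}$ is at most $2\varrho^{-n/2}$, which is its value when $x'$ is the center. If $\xi,\xi'$ are drawn independently in the same way, then
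$$\text{the mean of }z^{-n/2}\text{ is at most }4\varrho^{-n}.\tag{6}$$

**Upper bound on $Q(f)$.** Lemma 4, followed by Lemma 3 and $K_\nu\ge0$, gives
$$\tfrac12Q(f)\le Q(f)-\tfrac12Q_\nu(f)\le\sum_iQ(f_i).$$
By Lemma 2, $K\le C^n(4+\log_+(n/z^2))$. Jensen's inequality and (6) with $\varrho=1/R$ give $Q(f_i)\le C^n\log(2nR)$. Therefore
$$Q(f)\le C^nN\log(1/\delta).\tag{7}$$

**Lower bound on $Q(f)$.** Let $\omega$ be the uniform probability density on $\{|x|\le R,\ |\xi|\le R,\ |t|\le6R^2\}$. Integrating $\kappa$ in $t'$, and then using Lemma 2 and (6),
$$Q(\omega)\le C^nR^{-2}\,n^{n/4}R^{-n}\le C^n\delta^{1+n/2}.$$
Now take $F$ in the support of $f$ and $|x'|,|\xi'|\le R$. Then $z\le9R^2$, so Lemma 2 gives $G\ge c^n\delta^{n/2}$. As $t'$ ranges over $[-6R^2,6R^2]$, the variable $D$ covers $[-R^2,R^2]$. This interval carries at least half of the mass of $\kappa$. Thus
$$\iint f(F)\,\omega(F')\,K(F,F')\,dF\,dF'\ge c^nN\delta^{1+n/2}.$$
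Since $K\ge0$, the symmetric bilinear form associated with $Q$, evaluated at $(f,\omega)$, is at least half of this. By Lemma 4 that form obeys Cauchy–Schwarz. Hence
$$Q(f)\ge c^nN^2\delta^{1+n/2}.$$
Comparing with (7), and using $1+n/2=(d+1)/2$, proves Proposition 1. ∎

## C Proof of Proposition 2

It suffices to arrange two properties. Each ball $B(p_i,\delta)$ has a feature that is positive throughout it, and each feature vanishes on all but one of these balls. Spare projections and channels may duplicate existing ones.

**Case 1: $\log(1/\delta)\le d\log d$.** Take a maximal set of unit vectors with $p_i\cdot p_j\le1-3\delta$. By comparing areas of caps, it has at least $c^d\delta^{-(d-1)/2}$ elements. Keep $m$ of them, or all of them if there are fewer. The features
$$\mathrm{ReLU}(p_i\cdot y-1+3\delta/2)$$
have both properties. The number of keys is at least $c^d\delta\,\Phi$. This suffices because $\log(1/\delta)\le\sqrt{d\log d\,\log(1/\delta)}$.

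**Case 2: $\log(1/\delta)>d\log d$.** Let $g\ge1$ be a power of two within a factor two of $\sqrt{\log(1/\delta)/(d\log d)}$.

We use one published result. For every power of two $g$, there is a totally real number field of degree $g$ and discriminant at most $C^g$. Such fields occur inside the infinite unramified $2$-tower of a suitable real quadratic field [12]. Fix one, and regard it as a subfield of $\mathbb R$.

**Counting integers.** Let $\mathcal O(M)$ be the set of its algebraic integers all of whose conjugates have absolute value at most $M$. The integers form a lattice in $\mathbb R^g$ of covolume at most $C^g$. Some translate of $[0,M]^g$ therefore contains at least $(cM)^g$ lattice points. Subtracting one of them from the others shows that $|\mathcal O(M)|\ge(cM)^g$.

Put $n=d-1$ and $H=(4\delta)^{-1/g}\ge1$. Define $M$ by $H=12nM^2$, and set
$$\mathcal X=\mathcal O(M)^n,\qquad\mathcal A=\{a\in\mathcal O(2M^2):\operatorname{Tr}a=0\}.$$
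The trace takes at most $2gM^2+1\le3gH$ values on $\mathcal O(M^2)$. Differences within a largest trace class lie in $\mathcal A$. Hence
$$|\mathcal X|\ge d^{-Cgd}\,\delta^{-n/2},\qquad|\mathcal A|\ge d^{-Cg}\,\delta^{-1+1/g}.\tag{8}$$

**Keys and projections.** For $x,z\in\mathcal X$ and $a\in\mathcal A+\mathcal A$, define
$$p_{x,a}=\Big(\frac x{2\sqrt nM},\ \frac{|x|^2+a}{10nM^2}\Big),\qquad u_z(y,t)=10nM^2t-4\sqrt nM\,z\cdot y+|z|^2 .$$
The keys lie in the unit ball. Each affine function $u_z$ is $H$-Lipschitz, and $u_z(p_{x,a})=a+|x-z|^2$.

For $a'\in\mathcal A+\mathcal A$, consider the algebraic integer $a-a'+|x-z|^2$. Its conjugates have absolute value at most $8M^2+4nM^2\le H$. Its trace is positive if $x\ne z$, so it vanishes only when $(x,a)=(z,a')$. In every other case its norm is a nonzero rational integer, which gives
$$|u_z(p_{x,a})-a'|\ge H^{1-g}=4H\delta.$$
Let $\psi(s)=\max(0,2H\delta-|s|)$, a ReLU network with three hidden units. Then $\psi(u_z-a')$ is positive on $B(p_{z,a'},\delta)$ and vanishes on the ball around every other key.

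**Sharing the channels.** Choose $X_0\subset\mathcal X$ and $A_0\subset\mathcal A$ with $|X_0|=\min(m,|\mathcal X|)$ and $|A_0|=\min(L,|\mathcal A|)$. Put $j=\lfloor m/|X_0|\rfloor$. There is a set $A_1\subset\mathcal A$ of at most $j$ shifts such that
$$|A_0+A_1|\ge\tfrac12\min(j|A_0|,|\mathcal A|).$$
To see this, choose shifts one at a time. While the union of the translates has fewer than $|\mathcal A|/2$ elements, a uniformly random shift adds at least $|A_0|/2$ new elements in expectation.

Use the affine projections $u_z-a_1$ for $(z,a_1)\in X_0\times A_1$, and the channels $\psi(\cdot-a_0)$ for $a_0\in A_0$. They have both required properties for the keys indexed by $X_0\times(A_0+A_1)$. By (8), the number of these keys is at least
$$\tfrac14\min\{mL,\ m|\mathcal A|,\ |\mathcal X||\mathcal A|\}\ge d^{-Cgd}\,\delta^{1/g}\,\Phi .$$
The choice of $g$ gives the claimed bound. ∎

## D Proof of Proposition 3

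**Softmax and monotone channels.** Case 1 of Appendix C uses one monotone channel and works for every $\delta$. With enough projections it stores at least $c^d\delta^{-(d-1)/2}$ keys. Softmax stores the same keys with queries $q_i=\lambda p_i$ for large $\lambda$.

For the upper bound, change the signs of the directions so that every summand of $k(q_i,\cdot)$ is nondecreasing. Lemma 1 gives $v_i\cdot(p_i-p_j)>\delta/2$ for distinct $i,j\in I$. Following Dudley [13], choose $\lambda_i\ge1$ so that $s_i=p_i+\lambda_iv_i$ lies on the sphere of radius $2$. The inequality $|a+b|^2\ge4a\cdot b$ gives
$$|s_i-s_j|^2\ge4(p_i-p_j)\cdot(\lambda_iv_i-\lambda_jv_j)>4\delta .$$
Comparing areas of caps yields $|I|\le C^d\delta^{-(d-1)/2}$.

**Learned envelope.** Condition (1) fails if two perturbed keys coincide. The balls $B(p_i,\delta)$ are therefore disjoint, so $N\le(1+1/\delta)^d$.

Conversely, take a maximal $4\delta$-separated set in the unit ball. It has $N\ge(4\delta)^{-d}$ points. Choose
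$$m=N,\quad L=1,\quad \psi=\exp,\quad h(y)=e^{-\lambda|y|^2},\quad w_i=2\lambda p_i,\quad b_i=-\lambda|p_i|^2 .$$
The $i$-th feature is then $N^{-1/2}e^{-\lambda|y-p_i|^2}$. For $j\ne i$,
$$k(p_i,y_i)\ge N^{-1}e^{-\lambda\delta^2},\qquad k(p_i,y_j)\le e^{-\lambda|p_i-y_j|^2/2}\le e^{-9\lambda\delta^2/2}.$$
Thus (1) holds with $q_i=p_i$ once $\lambda$ is large enough. ∎
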